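# What the Gaussian penalty counts in a deep neural network

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian penalty $1-e^{-\kappa w^2}$ is bounded, like SCAD and MCP, and smooth at the origin, like Ridge. It was proposed for deep networks on the understanding that smoothness rules out selection. We ask what it charges a ReLU network for computing a given function. Once $\kappa$ exceeds an explicit threshold, the charge is exactly an integer: the least number of weights whose removal cuts the inputs off from the outputs. From depth five onwards, this integer is the least dimension through which the function approximately factors. The penalty therefore does select. In noisy regression with a slowly growing bound on the weights, exactly $r$ fitted weights diverge and all the others vanish, where $r$ is the latent dimension of the regression function. Under the same tuning, the fitted value of a penalty that is singular at the origin diverges. Without the bound, the training objective of a standard classification network has infimum exactly $\lambda$, for true and shuffled labels alike.

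## 1. Introduction

A penalty on the weights of a network induces a penalty on functions, namely the lowest price at which the network can compute each function. This induced penalty, or representation cost, has been studied mostly for Ridge. It is a variation norm for one hidden ReLU layer (Savarese, Evron, Soudry and Srebro 2019; Ongie, Willett, Soudry and Srebro 2020) and a power of a Schatten quasi-norm for deep linear networks (Dai, Karzand and Srebro 2021). Less is known for deep ReLU networks. Ongie and Parhi (2026) showed that the Ridge cost is a power of a quasi-seminorm. Jacot (2023) showed that the Ridge cost per layer has an infinite-depth limit lying between two notions of rank.

Nonconvex penalties such as SCAD (Fan and Li 2001), MCP (Zhang 2010), Laplace and arctan (see Vettam and John 2022) are flat far from the origin, which reduces bias, and singular at the origin, which yields variable selection. John, Vettam and Wu (2022) reasoned that deep learning needs only the first property. They proposed the Gaussian penalty $1-e^{-\kappa w^2}$, which is also the smoothed $L_0$ function of Mohimani, Babaie-Zadeh and Jutten (2009). Their theory concerns linear regression, whereas their experiments concern deep ReLU networks. In such a network a weight can be pushed into the flat part of the penalty by shrinking other weights, with no change in the function. What, then, does the Gaussian penalty charge for a function?

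We show that it counts dimensions. For every continuous function and every $\kappa$ above an explicit threshold, the induced penalty at a fixed depth $L\ge5$ equals the least $r$ such that the function is a uniform limit of compositions $\mathbb R^d\to\mathbb R^r\to\mathbb R^m$. Every nearly optimal network has $r$ large weights, and all its other weights are small. We then prove that Gaussian-penalized least squares recovers $r$, together with $r$ sufficient nonlinear features, from noisy data.

The closest earlier result is that of Jacot (2023), which gives two-sided bounds in an infinite-depth limit and an informal account of rank recovery from noiseless data. For the Gaussian penalty we obtain an equality at finite depth and a consistency theorem. Existing theory for nonconvex penalties in networks addresses the sparsity of shallow networks (Pieper and Petrosyan 2022) and rates of convergence (Ohn and Kim 2022). Existing selection results concern input variables (Dinh and Ho 2020) or the dimension of a linear representation (Tan, Li and Lin 2026). Tang and Li (2024) learn nonlinear features by building a narrow layer into the architecture. Here the architecture has no such layer, and a penalty that treats all weights alike finds the dimension.

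Section 2 sets up notation and two operations on networks. Section 3 computes the induced penalty, and Section 4 contains the asymptotic results. Section 5 applies the theory to the fully connected networks of John, Vettam and Wu (2022). A short discussion closes the paper.

## 2. Background, notation, and the induced penalty

Fix a nonempty compact set $\Omega\subset\mathbb R^d$ and a depth $L\ge2$. With $\sigma(t)=\max(t,0)$, a network $\beta=(W_\ell,b_\ell)_{\ell=1}^L$ computes
$$a_0=x,\qquad a_\ell=\sigma(W_\ell a_{\ell-1}+b_\ell)\quad(1\le\ell<L),\qquad f_\beta(x)=W_La_{L-1}+b_L\in\mathbb R^m .$$
The hidden widths are finite and, until Section 5, unrestricted. The coordinates of $a_\ell$ are the *nodes* at level $\ell$, and the outputs form level $L$. The *weights* are the entries of the $W_\ell$. We order them as $|w_{(1)}|\ge|w_{(2)}|\ge\cdots$, padding with zeros. Biases are not penalized, so the Gaussian penalty is
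$$\mathbb P_\kappa(\beta)=\sum_i\big(1-e^{-\kappa w_{(i)}^2}\big).$$
Each term is convex exactly on the zone $\kappa w^2\le1/2$.

We write $|\cdot|$ for the Euclidean norm, $\|W\|$ for the Frobenius norm, $\|\beta\|^2=\sum_\ell\|W_\ell\|^2$ and $\|f\|_K=\sup_K|f|$. Following the usual definition of representation cost, the *induced penalty* of a continuous $f:\Omega\to\mathbb R^m$ is
$$R_{L,\kappa}(f)=\lim_{\eta\downarrow0}\ \inf\{\mathbb P_\kappa(\beta):\|f_\beta-f\|_\Omega\le\eta\}.$$

A set $S$ of weights is a *cut* if every path of nonzero weights from an input to an output meets $S$. Let $\mathcal N_k$ be the set of functions computed by depth-$L$ networks that have a cut of size at most $k$. Let $\mathcal F_k$ be the set of compositions $g\circ h$ with $h:\Omega\to\mathbb R^k$ and $g:\mathbb R^k\to\mathbb R^m$ continuous. Both $\mathcal N_0$ and $\mathcal F_0$ consist of the constants. With closures taken in $\|\cdot\|_\Omega$, define
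$$r_L(f)=\inf\{k:f\in\overline{\mathcal N_k}\},\qquad r(f)=\min\{k:f\in\overline{\mathcal F_k}\}\le\min(d,m).$$
We call $r_L(f)$ the *cut rank* and $r(f)$ the *latent dimension*. The latter is an approximate version of Jacot's bottleneck rank.

To measure how strongly $f$ uses its $k$th dimension, put
$$s_k(f)=\sup_{x_0,\rho}\ \frac1\rho\,\inf_{\phi\in\mathcal N_{k-1}}\|f-\phi\|_{\Omega\cap\mathcal B(x_0,\rho)},\qquad k\ge1,$$
where the supremum runs over closed balls $\mathcal B(x_0,\rho)$ that meet $\Omega$. This is a local relative of the manifold widths of DeVore, Howard and Micchelli (1989).

**Remark 1.** Taking a ball that contains $\Omega$ shows that $s_k(f)>0$ if and only if $k\le r_L(f)$. As a supremum of continuous functionals, $s_k$ is lower semicontinuous under uniform convergence.

The first operation uses the familiar rescaling symmetry of ReLU networks (Neyshabur, Tomioka and Srebro 2015).

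**Lemma 1.** *Suppose $\beta$ has a cut $S$ of size $k$, and let $0<\eta\le1$. Some network $\beta'$ with the same widths satisfies*
$$f_{\beta'}=f_\beta,\qquad \mathbb P_\kappa(\beta')\le k+\kappa\eta^2\|\beta\|^2,\qquad |w'_{(1)}|\le\eta^{1-L}\|\beta\|.$$

**Proof:** Let $U$ consist of the inputs and the nodes reachable from them through nonzero weights outside $S$. No output is in $U$. Give a node $i$ at level $\ell$ the factor $c_i=\eta^\ell$ if $i\in U$, and $c_i=\eta^{\ell-L}$ otherwise. Multiply the weight from $i$ to $j$ by $c_j/c_i$, and the bias of $j$ by $c_j$. Inputs and outputs have factor 1, so the function is unchanged. A nonzero weight leaving $U$ belongs to $S$ and is multiplied by $\eta^{1-L}$. Every other weight is multiplied by $\eta$ or $\eta^{L+1}$. Finally, use $1-e^{-u}\le\min(u,1)$. ∎

The second operation turns any set $S$ of weights into a cut. Let $W_\ell^S$ be $W_\ell$ with the entries in $S$ set to zero. Let $h_S(x)\in\mathbb R^{|S|}$ list the values of the nodes from which the weights in $S$ start.

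**Lemma 2.** *For every $\beta$, $S$ and $x_0\in\mathbb R^d$ there is a continuous $g$ such that $\phi=g\circ h_S$ belongs to $\mathcal N_{|S|}$ and*
$$|f_\beta(x)-\phi(x)|\le|x-x_0|\prod_{\ell=1}^L\|W_\ell^S\|.\tag{1}$$
*If $S$ is a cut, then $\phi=f_\beta$. In particular, $\mathcal N_k\subset\mathcal F_k$.*

**Proof:** Run a second copy of the network with its input frozen at $x_0$, and feed its weights in $S$ from the first copy:
$$\tilde a_0=x_0,\qquad \tilde a_\ell=\sigma\big(W_\ell^S\tilde a_{\ell-1}+(W_\ell-W_\ell^S)a_{\ell-1}(x)+b_\ell\big).$$
Omit $\sigma$ at $\ell=L$ and set $\phi=\tilde a_L$. Then $\phi$ depends on $x$ only through $h_S(x)$. It is computed by a depth-$L$ network with hidden levels $(a_\ell,\tilde a_\ell)$, in which the weights joining the two copies form a cut.

The pre-activations of the two copies differ by $W_\ell^S(a_{\ell-1}-\tilde a_{\ell-1})$, and $\sigma$ is 1-Lipschitz. This gives (1). The same recursion holds entrywise, with the entries of $W_\ell^S$ replaced by their absolute values. When $S$ is a cut, the product of these nonnegative matrices is zero. ∎

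## 3. Exact value of the induced penalty

Define the thresholds
$$\theta_k(\kappa)=\Big(\frac{k}{\kappa(L-1)}\Big)^{L/2}.$$
The key fact is part (a) below. It holds whatever the widths and however large the weights.

**Proposition-1:** *Let $k\ge1$ be an integer.*

*(a) If $\mathbb P_\kappa(\beta)\le k$, then $s_k(f_\beta)\le\theta_k(\kappa)$.*

*(b) Every continuous $f$ satisfies $R_{L,\kappa}(f)\le r_L(f)$, and $R_{L,\kappa}(f)\ge k$ whenever $s_k(f)>\theta_k(\kappa)$. In particular, if $1\le r=r_L(f)<\infty$, then*
$$R_{L,\kappa}(f)=r\qquad\text{for all }\ \kappa>\frac{r}{(L-1)\,s_r(f)^{2/L}}.\tag{2}$$

*(c) Let $\kappa_j\ge\kappa$, and let the networks $\beta_j$ satisfy $\liminf_j s_k(f_{\beta_j})>\theta_k(\kappa)$ and $\limsup_j\mathbb P_{\kappa_j}(\beta_j)\le k$. Then their weights satisfy*
$$\kappa_jw_{(k)}^2\to\infty,\qquad \kappa_j\sum_{i>k}w_{(i)}^2\to0 .$$

**Proof:** (a) Let $S$ consist of the $k-1$ largest weights, and put $U_\ell=\kappa\|W_\ell^S\|^2$. By Lemma 2, it is enough to prove
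$$\prod_{\ell=1}^L U_\ell\le\Big(\frac k{L-1}\Big)^L.\tag{3}$$
Write $u_i=\kappa w_{(i)}^2$ and $v=u_k$. We may assume $v>0$. The $k$ largest weights cost at least $k(1-e^{-v})$, so
$$\sum_{i>k}(1-e^{-u_i})\le ke^{-v}.$$
Concavity gives $1-e^{-u}\ge u(1-e^{-v})/v$ for $0\le u\le v$. Since $e^v-1\ge ve^{v/2}$,
$$\sum_{i>k}u_i\le\frac{kv}{e^v-1}\le ke^{-v/2}.$$
Put $b=ke^{-v/2}/(L-1)$, so that $\sum_\ell U_\ell\le v+(L-1)b$.

If $v\le b$, the inequality of arithmetic and geometric means gives $\prod_\ell U_\ell\le b^L$, and (3) follows.

If $v>b$, consider the layer that contains $w_{(k)}$. Its $U_\ell$ is at least $v$, so multiplying that term by $b/v$ lowers the sum to at most $Lb$. The same inequality now gives
$$\prod_\ell U_\ell\le vb^{L-1}=\Big(\frac k{L-1}\Big)^{L-1}ve^{-(L-1)v/2}\le\Big(\frac k{L-1}\Big)^{L-1}\frac{2}{e(L-1)},$$
and (3) follows again.

(b) The upper bound is Lemma 1 with $\eta\downarrow0$. If $s_k(f)>\theta_k(\kappa)$, then by Remark 1 every network sufficiently close to $f$ also has $s_k>\theta_k(\kappa)$. By (a), its penalty exceeds $k$.

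(c) Choose $t\in(0,1)$ with $\theta_k(t\kappa)<\liminf_j s_k(f_{\beta_j})$. Suppose that $\kappa_jw_{(k)}^2\le V$ along a subsequence, and put
$$\gamma=\sup_{0<u\le V}\frac{1-e^{-tu}}{1-e^{-u}}<1.$$
Let $T_j\le k-1$ be the contribution of the $k-1$ largest weights to $\mathbb P_{\kappa_j}(\beta_j)$. For large $j$ in the subsequence,
$$\mathbb P_{t\kappa_j}(\beta_j)\le T_j+\gamma\big(\mathbb P_{\kappa_j}(\beta_j)-T_j\big)\le(1-\gamma)(k-1)+\gamma\,\mathbb P_{\kappa_j}(\beta_j)<k .$$
By (a), $s_k(f_{\beta_j})\le\theta_k(t\kappa_j)\le\theta_k(t\kappa)$, a contradiction.

Hence $\kappa_jw_{(k)}^2\to\infty$. The $k$ largest weights then cost $k-o(1)$, and the others cost $o(1)$ in total. The last claim follows because $u\le2(1-e^{-u})$ on $[0,1]$. ∎

We next identify the cut rank, and relate $s_k$ to ordinary singular values.

**Proposition-2:** *(a) If $L\ge5$, then $\overline{\mathcal N_k}=\overline{\mathcal F_k}$ for every $k$. Hence $r_L(f)=r(f)$, and (2) says that the induced penalty equals the latent dimension.*

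*(b) For $L\le4$, some polynomial map has $r(f)=1<r_L(f)$.*

*(c) For any $L$, if $f$ is differentiable at an interior point $x_0$ of $\Omega$, then $s_k(f)$ is at least the $k$th singular value of $Df(x_0)$.*

**Proof:** (a) Lemma 2 gives one inclusion. For the other, take $g\circ h\in\mathcal F_k$. After a translation, all coordinates of $h$ are at least 2 on $\Omega$. Networks with one hidden ReLU layer approximate continuous maps uniformly on compact sets (Leshno, Lin, Pinkus and Schocken 1993). Approximate $h$ on $\Omega$ by such a network $\tilde h$, with error below 1. Approximate $g$ on the closed unit neighborhood of $h(\Omega)$ by another, $\tilde g$.

Let layers 1 and 2 compute $\tilde h$, let $W_3=\dots=W_{L-2}=I_k$, and let the last two layers compute $\tilde g$. Since $\tilde h$ is positive, this network computes $\tilde g\circ\tilde h$, which can be made arbitrarily close to $g\circ h$. The diagonal of $W_3$ is a cut.

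(b) Take $f(x)=(|x|^2,|x|^4)$ on the unit disc in $\mathbb R^2$, and let $\phi$ have a cut consisting of one weight. We use the representation in Lemma 2. If the weight is in layer 1 or 2, then $\phi$ is a function of one linear form, so $\phi(\nu)=\phi(0)$ for some unit vector $\nu$. But $|f(\nu)-f(0)|=\sqrt2$. If the weight is in layer $L-1$ or $L$, then the values of $\phi$ lie on a line. But $f$ takes three non-collinear values. For $L\le4$ these cases are exhaustive, so $f$ is at a positive distance from $\mathcal N_1$.

(c) Let $s>0$ be the $k$th singular value, and let $E$ be spanned by the first $k$ right singular vectors. Take $\phi=g\circ h\in\mathcal N_{k-1}\subset\mathcal F_{k-1}$ and a small $\rho$. By the Borsuk–Ulam theorem, some $z\in E$ with $|z|=\rho$ has $h(x_0+z)=h(x_0-z)$. Therefore
$$2\|f-\phi\|_{\mathcal B(x_0,\rho)}\ge|f(x_0+z)-f(x_0-z)|\ge2\rho s-o(\rho),$$
uniformly in $\phi$. Let $\rho\downarrow0$. ∎

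**Remark 2. (Examples)** Let $L\ge5$.

- A ball with a given pair of points as its diameter shows that $s_1(f)$ is at least the Lipschitz constant of $f$. So every continuous real-valued function that is not $\theta_1(\kappa)$-Lipschitz costs exactly 1, however rough it is.
- On a domain with interior, a linear map of rank $r$ costs exactly $r$ if its $r$th singular value exceeds $\theta_r(\kappa)$.
- The identity on the unit sphere of $\mathbb R^d$ has $s_d\ge1$, by the argument in (c). It costs exactly $d$ once $\kappa(L-1)>d$, although the sphere has dimension $d-1$.

**Remark 3. (A threshold is needed)** On a domain with interior, consider $f(x)=s(x_1,\dots,x_r)$ with $s>0$. It is computed by $r$ disjoint chains of weights $s^{1/L}$, with biases that keep the nodes positive. These cost at most $rL\kappa s^{2/L}$, which is less than $r$ when $\kappa<1/(Ls^{2/L})$. The bound on $\kappa$ in (2) is therefore sharp up to the factor $rL/(L-1)$.

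## 4. Asymptotic Consistency Results for Deep Least Squares Regression

Let $(X_i,Y_i)$ be i.i.d., with
$$Y_i=f^*(X_i)+\varepsilon_i,\qquad \mathbb E(\varepsilon_i\mid X_i)=0,\qquad \mathbb E|\varepsilon_i|^2<\infty,$$
where $f^*$ is continuous and $X_i\in\Omega$. Assume that, for some $c_0>0$, $\Pr(|X_1-x|\le t)\ge c_0t^d$ for all $x\in\Omega$ and $0<t\le1$. A density bounded below on a cube is an example. Write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm.

We use the tuning
$$\lambda_n=n^{-\alpha}\ \ (0<\alpha<1/L),\qquad B_n\to\infty,\qquad B_n=n^{o(1)},\qquad \kappa_nB_n^{-2/(L-1)}\to0.\tag{4}$$
Consider the program
$$\text{minimize }\ \|Y-f_\beta\|_n^2+\lambda_n\mathbb P_{\kappa_n}(\beta)\quad\text{subject to }\ |w_{(1)}|\le B_n,\tag{5}$$
over depth-$L$ networks of all widths. Let $\hat\beta_n$ be any measurable feasible choice whose objective is within $\lambda_n^2$ of the infimum, and put $\hat f_n=f_{\hat\beta_n}$. For an integer $r\ge1$ we assume:

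**(A)** For some $M<\infty$, $f^*$ is a uniform limit of networks that have $\|\beta\|\le M$ and a cut of size $r$.

**(B)** For some $\kappa>0$ with $s_r(f^*)>\theta_r(\kappa)$, we have $\kappa_n\ge\kappa$ for all large $n$.

Together these imply $r=r_L(f^*)$. If $\kappa_n\to\infty$, then (B) asks only that $r_L(f^*)\ge r$. For example, $B_n=\log n$, $\kappa_n=\log\log n$ and $\alpha=1/(2L)$ require no knowledge of $r$, $f^*$ or the noise level.

**Remark 4. (Smooth regression functions)** For $L\ge5$, (A) holds whenever $f^*=g\circ h$ with $h:\mathbb R^d\to\mathbb R^r$ and $g:\mathbb R^r\to\mathbb R^m$ of class $C^\infty$. This follows from a standard Fourier argument (Barron 1993; Breiman 1993).

On a compact set, a smooth function agrees with a periodic one, $\sum_\omega c_\omega\cos(\omega^Tx+t_\omega)$, whose coefficients decay faster than any power. Keep the terms with $|\omega|\le J$. Replace each by its piecewise linear interpolant in the variable $\omega^Tx$, with $J$ equally spaced knots. The result is a network $b+\sum_jv_j\sigma(w_j^Tx+b_j)$ with $O(J^{d+1})$ nodes and uniform error $O(J^{-2})$. It satisfies
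$$\sum_j|v_j||w_j|\le C\sum_\omega|c_\omega|(1+|\omega|)^2.$$
Rescaling so that $|v_j|=|w_j|$ bounds the sum of squared weights uniformly in $J$. Now use these approximants of $g$ and $h$ in the proof of Proposition-2(a). If, in addition, $Df^*$ has rank $r$ at an interior point, then $s_r(f^*)>0$ by Proposition-2(c).

We need two standard estimates. Put $\Pi(\beta)=\prod_\ell\|W_\ell\|$, which is a Lipschitz constant for $f_\beta$.

**Lemma 3.** *(a) There are random variables $\xi_n=O_p(n^{-1/2})$ such that, for all $\beta$,*
$$|\langle\varepsilon,f_\beta-f^*\rangle_n|\le\xi_n\big(1+\|f_\beta-f^*\|_n+\Pi(\beta)\big).$$

*(b) Let $0<q<1$. With probability tending to one, for all $\Lambda$ and all $\Lambda$-Lipschitz $\Delta$,*
$$\|\Delta\|_\Omega\le(2/c_0)^{1/2}n^{q/4}\|\Delta\|_n+2\Lambda n^{-q/(2d)}.$$

**Proof:** (a) We adapt the peeling argument of Neyshabur, Tomioka and Srebro (2015) to unpenalized biases. Fix $x_0\in\Omega$ and let $\rho$ be the diameter of $\Omega$. Then
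$$|f_\beta(x_0)|\le\|f_\beta-f^*\|_n+\|f^*\|_\Omega+\rho\Pi(\beta).$$
The sample means of $\varepsilon_i$ and of $\varepsilon_i^Tf^*(X_i)$ are $O_p(n^{-1/2})$. It therefore suffices to treat $f_\beta-f_\beta(x_0)$, one coordinate at a time, and we take $m=1$.

Let $\mathcal G_\ell$ consist of the functions $z-z(x_0)$, where $z$ is a scalar network of depth $\ell$ with $\Pi\le1$. Depth 1 means affine. With independent random signs $\zeta_i$, put
$$E_\ell=\mathbb E_\zeta\sup_{\phi\in\mathcal G_\ell}\Big|\sum_i\zeta_i|\varepsilon_i|\phi(X_i)\Big|,\qquad Q=\rho\Big(\sum_i\varepsilon_i^2\Big)^{1/2}.$$
Then $E_1\le Q$. For $\ell\ge2$, normalize the last hidden nodes and apply the Cauchy–Schwarz inequality to the last two layers. This writes each member of $\mathcal G_\ell$ as
$$\sum_jc_j[\sigma(\phi_j+t_j)-\sigma(t_j)],\qquad \phi_j\in\mathcal G_{\ell-1},\quad\sum_j|c_j|\le1.$$
Since $|\phi_j|\le\rho$ on $\Omega$, truncating $t_j$ to $[-\rho,\rho]$ leaves the bracket unchanged. By the contraction inequality (Ledoux and Talagrand 1991, Theorem 4.12), applying $\sigma$ at most doubles such a Rademacher average. Hence $E_\ell\le2(E_{\ell-1}+Q)+Q$, and $E_L\le2^{L+1}Q$. Symmetrization and $\mathbb EQ=O(\sqrt n)$ give the claim.

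(b) Cover $\Omega$ by $O(n^{q/2})$ balls of radius $n^{-q/(2d)}$ with centers in $\Omega$. Each has probability at least $c_0n^{-q/2}$. By Chebyshev's inequality and a union bound, with probability $1-O(n^{q-1})$ each ball contains at least $c_0n^{1-q/2}/2$ design points. At one of these points, $|\Delta|^2\le2n^{q/2}\|\Delta\|_n^2/c_0$. The Lipschitz property extends this bound to the ball. ∎

**Proposition-3:** *Assume (4), (A) and (B). Then:*

*(a) $\|\hat f_n-f^*\|_\Omega\to_p0$ and $\mathbb P_{\kappa_n}(\hat\beta_n)\to_pr$.*

*(b) $\kappa_n\hat w_{(r)}^2\to_p\infty$ and $\kappa_n\sum_{i>r}\hat w_{(i)}^2\to_p0$. In particular, with probability tending to one, exactly $r$ weights lie outside the convex zone of the penalty.*

*(c) Let $\hat h_n:\Omega\to\mathbb R^r$ list the nodes from which the $r$ largest weights start. There are continuous $\hat g_n$ with $\|\hat g_n\circ\hat h_n-f^*\|_\Omega\to_p0$.*

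**Proof:** Write $\Delta=\hat f_n-f^*$, $T=\mathbb P_{\kappa_n}(\hat\beta_n)$ and $\Pi=\Pi(\hat\beta_n)$. Apply Lemma 1 with $\eta=(M/B_n)^{1/(L-1)}$ to the networks in (A). The rescaled networks are feasible, and their penalties are at most $r+\kappa_n\eta^2M^2=r+o(1)$. Comparing $\hat\beta_n$ with them gives
$$\|\Delta\|_n^2+\lambda_nT\le2\langle\varepsilon,\Delta\rangle_n+\lambda_n(r+o(1)).\tag{6}$$
Since $2\langle\varepsilon,\Delta\rangle_n\le\frac12\|\Delta\|_n^2+2\|\varepsilon\|_n^2$, both $\|\Delta\|_n$ and $\lambda_nT$ are $O_p(1)$.

For large $n$ and $|w|\le B_n$, concavity gives $1-e^{-\kappa_nw^2}\ge w^2/(2B_n^2)$. Hence
$$\Pi\le(\|\hat\beta_n\|^2/L)^{L/2}\le B_n^LT^{L/2}.$$
Because $\alpha L<1$,
$$n^{-1/2}\Pi\le\lambda_nT\cdot(\lambda_nT)^{L/2-1}\,\frac{B_n^L}{(n\lambda_n^L)^{1/2}}=o_p(1)\,\lambda_nT.$$
Also $n^{-1/2}=o(\lambda_n)$. Inserting Lemma 3(a) into (6) yields
$$\|\Delta\|_n^2+(1-o_p(1))\lambda_nT\le\lambda_n(r+o_p(1)).$$
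Thus $T\le r+o_p(1)$ and $\|\Delta\|_n=O_p(n^{-\alpha/2})$.

It follows that $\Pi=O_p(B_n^L)$, and $f^*$ is Lipschitz by (A). Lemma 3(b) with $q=\alpha$ now gives $\|\Delta\|_\Omega\to_p0$.

Every subsequence has a further subsequence along which $\|\Delta\|_\Omega\to0$ and $\limsup T\le r$ almost surely. Along it, Remark 1 and (B) give $\liminf s_r(\hat f_n)>\theta_r(\kappa)$. Proposition-1(c) therefore applies on almost every sample path. This proves (b), and with it $T\to_pr$. For (c), apply Lemma 2 with $S$ the set of the $r$ largest weights. The product in (1) tends to zero in probability by (b). ∎

Smoothness at the origin entered through Lemma 1, where arbitrarily many small weights cost only their sum of squares. The next result shows that this matters. Its hypothesis covers SCAD, MCP, Laplace and arctan, with their shapes held fixed and their heights normalized to 1.

**Proposition-4:** *Let $f^*$ be a $C^\infty$ map that is not affine along some segment in $\Omega$. In (5), replace the Gaussian penalty by $\sum_wP(w)$, where $c\min(|w|,1)\le P(w)\le1$ for some $c>0$. Keep $\lambda_n$ and $B_n$ as in (4). Then there is $\delta>0$ such that the fitted penalty is at least $n^\delta$ with probability tending to one.*

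**Proof:** We first show that, for some $c_1>0$ and all $A\ge1$,
$$\sum_w|w|\le A\quad\Longrightarrow\quad\|f_\beta-f^*\|_\Omega\ge c_1A^{-2L(L-1)}.\tag{7}$$
The argument combines the counting of linear pieces (Yarotsky 2017) with control of the variation of derivatives along lines (compare Nakhleh and Nowak 2026).

Choose a segment of length at most 1, parametrized by $[0,1]$, on which a coordinate $\psi$ of $f^*$ has $\psi''\ge\gamma>0$, changing signs if necessary. For a continuous piecewise linear $z$ and an interval $I$, let $j_I(z)$ be the sum of the absolute jumps of $z'$ in the interior of $I$. Every negative jump of $\sigma(z)'$ is a jump of $z'$. The signed jumps of $\sigma(z)'$ sum to at most $2\max_I|z'|$. Hence
$$j_I(\sigma(z))\le2j_I(z)+2\max_I|z'|.$$
This has two consequences. First, $V(z)=\max|z'|+j_{[0,1]}(z)$ satisfies $V(\sigma(z))\le3V(z)$. Second, if $z$ is not strictly monotone on $I$, then $\max_I|z'|\le j_I(z)$, and so $j_I(\sigma(z))\le4j_I(z)$.

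Put $\tau=\gamma(4A)^{1-L}/8$. Call a hidden node *heavy* if its incoming absolute weights sum to more than $\tau$. There are at most $A/\tau$ heavy nodes. Every node at level $\ell$ has $V\le(3A)^\ell$, and one that is not heavy has $V\le3\tau(3A)^{\ell-1}$.

Start from the partition $\mathcal I_0=\{[0,1]\}$. For each heavy node at level $\ell$, split each $I\in\mathcal I_{\ell-1}$ on which its pre-activation is strictly monotone at the zero of that pre-activation, if there is one. Call the result $\mathcal I_\ell$. Let $D_\ell$ be the largest value of $\sum_{I\in\mathcal I_\ell}j_I$ over the nodes at level $\ell$. Then
$$D_0=0,\qquad D_\ell\le\max\{4AD_{\ell-1},\,3\tau(3A)^{\ell-1}\},$$
so $D_\ell\le3\tau(4A)^{\ell-1}$. The output coordinate $z$ corresponding to $\psi$ therefore has $\sum_{I\in\mathcal I_{L-1}}j_I(z)\le\gamma/8$. The number of intervals is $N\le(1+A/\tau)^{L-1}=O(A^{L(L-1)})$.

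Intervals of length at least $1/(2N)$ cover at least half of $[0,1]$. One of them, of length $2l$ say, thus has $j_I(z)\le\gamma l/2$. On this interval the second difference with step $l$ is at most $\gamma l^2/2$ for $z$, and at least $\gamma l^2$ for $\psi$. So $\sup|z-\psi|\ge\gamma l^2/8\ge\gamma/(128N^2)$, which proves (7).

Now let $q=2\alpha/(d+3)<1/4$ and $J=\lceil n^{q/2}\rceil$. Apply the construction in Remark 4 to $f^*$ itself, and append identity layers with biases that keep their nodes positive. The resulting network has $O(J^{d+1})$ bounded weights and error $O(J^{-2})$. Both $\lambda_nJ^{d+1}$ and $J^{-2}$ are $O(n^{-q})$, so the fitted error $\Delta$ satisfies
$$\|\Delta\|_n^2\le2\langle\varepsilon,\Delta\rangle_n+O_p(n^{-q}).$$
In particular, $\|\Delta\|_n=O_p(1)$.

Let $\delta\le1/(8L)$, and consider the event that the fitted penalty is below $n^\delta$. On this event, for large $n$, we have $\sum|w|\le B_nn^\delta/c\le n^{2\delta}$ and $\Pi\le n^{2L\delta}$. Lemma 3(a) gives $\|\Delta\|_n^2=O_p(n^{-q})$ there, and Lemma 3(b) then gives
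$$\|\Delta\|_\Omega=O_p\big(n^{-q/4}+n^{2L\delta-q/(2d)}\big).$$
On the same event, (7) gives $\|\Delta\|_\Omega\ge c_1n^{-4\delta L(L-1)}$. For small $\delta$ the two bounds force the probability of the event to zero. ∎

**Remark 5.** For a nonlinear smooth $f^*$ satisfying (A) and (B), the fitted Gaussian penalty converges to $r$, while the fitted singular penalties grow like a power of $n$. Proposition-4 concerns the value of the penalty under the tuning (4). It does not exclude other ways of estimating $r$ with singular penalties.

**Remark 6.** The bound $B_n$ cannot be dropped. Any function on a finite set has latent dimension at most 1. For $L\ge5$ and distinct design points, Propositions 1 and 2 then show that the unconstrained infimum in (5) is at most $\lambda_n$. The fitted penalty is at most $1+\lambda_n$, whatever $r$ is.

## 5. Case study: fully connected classification networks

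We now fix the widths and leave the weights unbounded, as in the program posed by John, Vettam and Wu (2022). Let $x_1,\dots,x_n$ be distinct points in a ball of radius $\rho$, with labels $y_i\in\{1,\dots,m\}$. Let $H$ be the entropy of the empirical label frequencies. The objective is
$$\mathcal J(\beta)=\mathcal L_n(\beta)+\lambda\mathbb P_\kappa(\beta),$$
where $\mathcal L_n$ is the mean softmax cross entropy and $\lambda>0$.

**Proposition-5:** *Suppose $L\ge5$, and the first two hidden widths satisfy $4\lfloor d_1/4\rfloor\lfloor d_2/4\rfloor\ge n$.*

*(a) If $\lambda<H-\sqrt2\,\rho\,\theta_1(\kappa)$, then $\inf\mathcal J=\lambda$, and the infimum is not attained. Along every minimizing sequence, $|w_{(1)}|\to\infty$ and $\sum_{i>1}w_{(i)}^2\to0$.*

*(b) For any $\lambda>0$, if $\mathcal J$ has a minimizer, then all its weights satisfy $\kappa w^2\le1/(L-1)$. They lie strictly inside the convex zone.*

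**Proof:** Under the width condition, a ReLU network with two hidden layers of widths $d_1,d_2$ can interpolate arbitrary real values at $n$ distinct points (Yun, Sra and Jadbabaie 2019, Theorem 3.1). So one node at level 3 can compute a function $h$ with $h(x_i)=y_i>0$. Copy it through one node at each later hidden level, and set all unused weights to zero. Give class $c$ the output $t(ch-c^2/2)$. The correct class then leads class $c$ by $t(y_i-c)^2/2$, so $\mathcal L_n\to0$ as $t\to\infty$. The copying weight in layer 4 is a cut. By Lemma 1, $\inf\mathcal J\le\lambda$ for every $\lambda$.

(a) Take $\Omega=\{x_1,\dots,x_n\}$. Constant outputs have loss at least $H$, and cross entropy is $\sqrt2$-Lipschitz in the outputs. Hence
$$\mathcal L_n(\beta)\ge H-\sqrt2\,\rho\,s_1(f_\beta).\tag{8}$$
If $\mathbb P_\kappa(\beta)\le1$, then (8) and Proposition-1(a) give $\mathcal L_n(\beta)>\lambda$. Otherwise $\lambda\mathbb P_\kappa(\beta)>\lambda$. Thus $\mathcal J>\lambda$ everywhere.

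Along a minimizing sequence, $\limsup\mathbb P_\kappa\le1$. By (8), also $\liminf s_1\ge(H-\lambda)/(\sqrt2\rho)>\theta_1(\kappa)$. Proposition-1(c) gives the last claim.

(b) A minimizer has $\mathbb P_\kappa\le1$. Rescaling all the nodes at one hidden level leaves the loss unchanged, so the derivative of the penalty along this rescaling vanishes. With $u=\kappa w^2$, this says that $\sum ue^{-u}$ is the same in every layer.

Take any weight with $u>0$. Since $1-e^{-x}\ge xe^{-x}$, each of the other $L-1$ layers costs at least $ue^{-u}$. Therefore
$$1-e^{-u}+(L-1)ue^{-u}\le1,$$
that is, $u\le1/(L-1)$. ∎

John, Vettam and Wu (2022) used $\kappa=10$ and five layers, so $L$ is 5 or 6 according to how layers are counted. In either case $\theta_1(\kappa)<10^{-4}$. Their networks meet the width condition:

| Dataset | Training size $n$ | Width | $4\lfloor d_1/4\rfloor\lfloor d_2/4\rfloor$ |
|---|---|---|---|
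| MNIST | 48,000 | 1024 | 262,144 |
| FMNIST | 45,000 | 1024 | 262,144 |
| RCV1 | 13,355 | 512 | 65,536 |

For 784 pixels scaled to $[0,1]$ we may take $\rho=14$, and ten nearly balanced classes give $H\approx2.3$. Provided the inputs are distinct, the infimum is therefore exactly $\lambda$ for every $\lambda\le H-0.002$. Shuffling the labels does not change it.

The error rates in that paper were obtained by gradient descent with early stopping, and Proposition-5 does not contradict them. It does show that they cannot be explained as the behavior of a global minimizer whose large weights escape shrinkage. No such minimizer exists.

## Conclusions and brief discussion

Above an explicit threshold on $\kappa$, the Gaussian penalty charges a ReLU network one unit for each weight in a smallest cut. From depth five onwards, this is one unit for each latent dimension of the function. With a slowly growing bound on the weights, the penalized estimator selects that dimension consistently, although the penalty has no singularity. Without the bound, a single large weight pays for any training set.

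Our results concern global near-minimizers of fully connected networks with unpenalized biases. They do not describe the path of gradient descent, or convolutional networks with batch normalization. Below the threshold in (2) we have only bounds on the induced penalty, and the best dependence of that threshold on $r$ remains open.
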